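# Single-Symbol Relaying over Arbitrary Gaussian Networks with Per-Antenna Power Control: Asymptotic SNR, Error Exponent, and Duality

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider sending one symbol, or one of a fixed number of messages, across a Gaussian network of full-duplex multi-antenna nodes. The channels are fixed and known, the topology is arbitrary and may contain cycles, and each antenna has a budget on its expected energy over $n$ slots. We show that the optimal performance for large $n$ is determined exactly by a family of direct MIMO systems. These are obtained by assigning a potential to every node and multiplying each channel block by the potential difference across it. Under causal linear processing, the best SNR is $n\Gamma-O(n^{2/3})$, where $\Gamma$ is the SNR of the worst direct system over complex potentials. One semi-definite program gives both $\Gamma$ and an asymptotically optimal scheme. Under unrestricted processing, the potentials become binary. We obtain the exact error exponent of one bit for every topology, assuming that the nodes share common randomness. If the destination has a path back to the source, we obtain the exact exponent for any fixed number of messages, without common randomness. It is given by a minimum cut that counts links in both directions.**

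***Index Terms*—relay networks, amplify-and-forward, per-antenna power, duality, semi-definite programming, error exponent**

## I. Introduction

We study the joint design of all nodes in a multi-antenna relay network that carries a single symbol from a source to a destination. Every antenna has its own power budget. For linear, or amplify-and-forward (AF), processing, the figure of merit is the received signal-to-noise ratio (SNR). For unrestricted processing, it is the error probability.

Dong, Liang, and Xiao [1] solved the linear problem for one multi-antenna relay with given source and destination beamformers. Building on [2], they showed that the relay system is dual to a direct system with an uncertain noise covariance. They also raised the general question of the sense in which a relay system is equivalent to a direct multiple-input multiple-output (MIMO) system. With multiple antennas at both ends, their dual system gave only an upper bound.

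Their method uses the fact that the end-to-end channel is linear in the relay matrix. This fails as soon as one relay hears another. Relay matrices then multiply, and noise that travels along different paths can add or cancel. With cycles, the nodes can also interact for any number of rounds.

Our objective is to answer the question of [1] for every topology, in the regime of large energy per symbol. We allow processing across time slots and optimize the source, the relays, and the destination together.

### A. Contributions

Give each node $j$ a potential $\phi_j$, equal to $1$ at the source and $0$ at the destination. Replace the channel $\mathbf H_{ji}$ from node $i$ to node $j$ by $(\phi_i-\phi_j)\mathbf H_{ji}$, and regard the resulting matrix as one direct MIMO channel.

We first show that every causal linear scheme is a degraded version of each of these direct systems. We then construct a linear scheme whose SNR matches that of the worst one, up to a factor that tends to one with the energy (Theorem 1). The non-convex network design problem thus reduces asymptotically to a semi-definite program (SDP) whose size does not depend on the block length. For layered networks that satisfy a non-degeneracy condition, explicit relay matrices of rank at most two suffice. The result extends to half-duplex nodes with a predetermined schedule, and to several multicast sessions in a strongly connected network.

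We next remove the restriction to linear processing. With common randomness, we determine the exact error exponent of one bit for every topology (Theorem 2). If the destination has a path to the source, common randomness is unnecessary. The exponent for $M$ messages is then $2M/(M-1)$ times the quantity in Theorem 1, with the potentials restricted to $\{0,1\}$ (Theorem 3).

These are zero-rate results under constraints on expected block energy. They do not determine capacity, and they do not in general solve the AF problem with one slot per hop. The nonlinear schemes transmit at high power in rare events, which an almost-sure energy constraint would forbid.

### B. Related Work

Globally optimal AF designs under individual power constraints are known for several two-hop systems [1], [3], [4]. For general networks, optimizing the AF gains was conjectured to be computationally hard in [5]. A network duality and optimization algorithms for multi-hop MIMO AF networks were developed in [6].

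The closest predecessor of Theorem 1 is the work of Elias [7] on networks of separate scalar Gaussian channels with linear combining at the nodes. He bounded the SNR by a circuit argument and solved special classes, including series-parallel and bridge networks. The electrical upper bound for separate links should be credited to him. For two nodes with noisy feedback, it is the Elias–Butman bound [7], [8]. Linear codes for that channel were studied in [9], and asymptotically optimal ones were recently given in [10]. Theorem 1 includes broadcast, superposition, and multiple antennas, and its bound is asymptotically attained for every topology.

For one bit and two nodes, Kim, Lapidoth, and Weissman [11] gave upper and lower bounds on the error exponent under expected power constraints. Achievable exponents for finitely many messages appear in [12]. Ling and Scarlett [13] treated graphs of separate discrete memoryless channels. They found the one-bit exponent for pairwise reversible channels, and bounds within a factor of four in general. Their cuts count forward links only, and their model has no broadcast or superposition.

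We use several earlier ideas. The combiner in Theorem 1 generalizes estimation from relative measurements, where the error variance is an effective resistance [14]. Our direct channel is a commutator, as in the distance formula of Connes [15]. Confirmation followed by rare retransmission comes from feedback coding [11], [16]. Pairing observations typical of different messages is already present in the two-node converse of [11].

### C. Organization and Notations

Section II gives the model and the dual direct systems. Section III treats linear processing, and Section IV treats unrestricted processing. Examples follow in Section V, and conclusions in Section VI.

*Notations:* We write $\langle\mathbf A,\mathbf B\rangle=\mathrm{tr}(\mathbf A^H\mathbf B)$ and $\|\mathbf A\|^2=\langle\mathbf A,\mathbf A\rangle$. The rows of $\mathbf A$ that belong to node $j$, or to a node set $U$, are denoted by $\mathbf A_j$ or $[\mathbf A]_U$. Unless stated otherwise, constants in $O(\cdot)$ depend on the network and the chosen covariance, but not on $n$.

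## II. Problem Formulation

### A. System Model

The node set $\mathcal V$ has $K$ elements and contains a source $s$ and a destination $d\ne s$. There are $N$ transmit antennas and $L$ receive antennas in total. In slot $t=1,\dots,n$, node $j$ receives

$$\mathbf y_j[t]=\sum_{i}\mathbf H_{ji}\mathbf x_i[t]+\mathbf z_j[t].\tag{1}$$

The noise entries are independent $\mathcal{CN}(0,1)$ variables. The $L\times N$ matrix $\mathbf H=(\mathbf H_{ji})$ is known to all nodes, and $\mathbf H_{jj}=\mathbf 0$. Collecting slots as columns gives $\mathbf Y=\mathbf H\mathbf X+\mathbf Z$.

There is a *link* $i\to j$ if $\mathbf H_{ji}\neq\mathbf 0$. We consider only nodes that can take part in the transmission, so we assume that every node is reachable from $s$ and can reach $d$.

### B. Processing with Per-Antenna Power Control

The input $\mathbf x_j[t]$ depends on $\mathbf y_j[1],\dots,\mathbf y_j[t-1]$, and at the source also on the data. Antenna $a$ has a budget $P_a>0$:

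$$\mathrm E\sum_{t=1}^n\big|[\mathbf x[t]]_a\big|^2\le nP_a,\qquad a=1,\dots,N.\tag{2}$$

Let $\mathbf P=\mathrm{diag}(P_1,\dots,P_N)$.

In the *linear problem*, the data is a symbol $\theta$ with zero mean and unit variance. All inputs are complex-linear functions of their arguments. The destination forms a linear estimate $\hat\theta$, scaled so that $\hat\theta=\theta$ in the absence of noise. We denote by $\mathrm{SNR}_n$ the supremum of $1/\mathrm E|\hat\theta-\theta|^2$ subject to (2).

In the *unrestricted problem*, the data is uniform on $\{1,\dots,M\}$, with $M\ge2$ fixed. The encoders and the decoder are arbitrary measurable maps. They may use a common random variable $\omega$ that is independent of the data and the noise, and the expectation in (2) is over all three. Let $p_n$ be the infimum of the error probability. The error exponent is $E_M=\lim_{n\to\infty}-\frac1n\ln p_n$, when this limit exists.

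### C. The Dual Direct Systems

For $\phi\in\mathbb C^{\mathcal V}$, let $\mathbf H(\phi)$ be the $L\times N$ matrix with blocks $(\phi_i-\phi_j)\mathbf H_{ji}$. It is linear in $\phi$ and vanishes for constant $\phi$. Define

$$\mathcal F=\{\phi:\phi_s=1,\ \phi_d=0\},\qquad \mathcal Q=\{\mathbf Q\succcurlyeq0:[\mathbf Q]_{aa}\le P_a\ \forall a\},$$

and let $\mathcal L$ be the set of diagonal $\mathbf\Lambda\succ0$ with $\mathrm{tr}(\mathbf\Lambda\mathbf P)=1$.

Suppose that $\mathbf B\theta$ is sent over the direct channel $\mathbf H(\phi)$, one column per slot, and let $\mathbf Q=\mathbf B\mathbf B^H$. Matched filtering gives the SNR

$$g(\phi,\mathbf Q)=\|\mathbf H(\phi)\mathbf B\|^2=\mathrm{tr}\big(\mathbf H(\phi)\mathbf Q\mathbf H(\phi)^H\big).$$

We define

$$G(\mathbf Q)=\min_{\phi\in\mathcal F}g(\phi,\mathbf Q),\qquad \Gamma=\max_{\mathbf Q\in\mathcal Q}G(\mathbf Q).\tag{3}$$

A *cut* is an element of $\mathcal F\cap\{0,1\}^{\mathcal V}$. Restricting the minimum in (3) to cuts defines $G_{\rm cut}(\mathbf Q)$ and $\Gamma_{\rm cut}\ge\Gamma$.

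## III. Optimal Linear Processing Design

We first show how to compute $\Gamma$. We then prove that it is the asymptotically optimal SNR per slot, and derive the structure of the relay matrices.

### A. The Dual SDP

*Proposition 1:* The extrema in (3) are attained, and $\Gamma=\min_{\phi\in\mathcal F}\max_{\mathbf Q\in\mathcal Q}g(\phi,\mathbf Q)>0$. Moreover,

$$\Gamma=\min_{\phi\in\mathcal F,\ \mathbf\Lambda\text{ diagonal}}\mathrm{tr}(\mathbf\Lambda\mathbf P)\quad\text{subject to}\quad\begin{bmatrix}\mathbf\Lambda&\mathbf H(\phi)^H\\ \mathbf H(\phi)&\mathbf I\end{bmatrix}\succcurlyeq0,\tag{4}$$

and

$$\Gamma=\inf_{\phi\in\mathcal F,\ \mathbf\Lambda\in\mathcal L}\lambda_{\max}\big(\mathbf H(\phi)\mathbf\Lambda^{-1}\mathbf H(\phi)^H\big).\tag{5}$$

*Proof:* See Appendix A.

The SDP (4) has $N+2(K-2)$ real variables. Expression (5) is the beamforming SNR of the direct channel $\mathbf H(\phi)^H$ with unit total power and an uncertain noise covariance $\mathbf\Lambda$. As in [1], [2], the uncertain noise accounts for the per-antenna budgets. The uncertain potentials account for the relaying.

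### B. Duality with Point-to-Point MIMO Transmission

The first lemma shows that a linear network can be simulated from the output of any of its dual systems.

*Lemma 1:* Fix a linear scheme, and let $\bar{\mathbf X}$ be its inputs when $\theta=1$ and $\mathbf Z=\mathbf 0$. There is a linear map $\Psi$ such that, for every $\phi\in\mathcal F$,

$$\mathbf Y_d=\Psi\big(\mathbf H(\phi)\bar{\mathbf X}\theta+\mathbf Z\big).\tag{6}$$

*Proof:* Let $\bar{\mathbf Y}=\mathbf H\bar{\mathbf X}$. By linearity, $\mathbf Y_d=\bar{\mathbf Y}_d\theta+\Psi(\mathbf Z)$ for some linear $\Psi$.

Run the scheme with $\theta=1$ and $\mathbf Z=-\mathbf H(\phi)\bar{\mathbf X}$. We claim that every node $j$ receives $\phi_j\bar{\mathbf y}_j[t]$ in every slot. Suppose this holds before slot $t$. Then each node $i$ sends $\phi_i\bar{\mathbf x}_i[t]$. For $i\ne s$ this follows from linearity, and for the source it follows from $\phi_s=1$. Hence

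$$\mathbf y_j[t]=\sum_i\phi_i\mathbf H_{ji}\bar{\mathbf x}_i[t]-\sum_i(\phi_i-\phi_j)\mathbf H_{ji}\bar{\mathbf x}_i[t]=\phi_j\bar{\mathbf y}_j[t],$$

which proves the claim. Since $\phi_d=0$, the destination receives zero. Thus $\bar{\mathbf Y}_d=\Psi(\mathbf H(\phi)\bar{\mathbf X})$, and (6) follows. ∎

The second lemma supplies the combiner for the destination.

*Lemma 2:* Let $\mathbf Q=\mathbf B\mathbf B^H$ satisfy $G(\mathbf Q)>0$, let $\phi^o$ attain $G(\mathbf Q)$, and set $\mathbf V=\mathbf H(\phi^o)\mathbf B/G(\mathbf Q)$. Then $\|\mathbf V\|^2=1/G(\mathbf Q)$, and

$$\langle\mathbf V,\mathbf H(u)\mathbf B\rangle=u_s-u_d\qquad\text{for all }u\in\mathbb C^{\mathcal V}.\tag{7}$$

*Proof:* The norm follows from the definition. Write $u=u_d\mathbf 1+(u_s-u_d)\phi^o+\psi$, where $\psi_s=\psi_d=0$. The least-squares optimality of $\phi^o$ gives $\langle\mathbf V,\mathbf H(\psi)\mathbf B\rangle=0$. Also, $\mathbf H(\mathbf 1)=\mathbf 0$ and $\langle\mathbf V,\mathbf H(\phi^o)\mathbf B\rangle=1$. ∎

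Our schemes use the following operation. To *pass a scalar $w$ with gain $\kappa$* over a link $i\to j$, fix a nonzero entry $h$ of $\mathbf H_{ji}$. The corresponding antenna sends $\kappa w/h$ in a slot in which all other antennas are silent. Node $j$ obtains $w+z/\kappa$, where $z$ is one noise entry, and the energy used is $\kappa^2|w|^2/|h|^2$.

*Theorem 1:* For every network of Section II, there is a constant $c$ such that, for all $n$,

$$n\Gamma-c\,n^{2/3}\ \le\ \mathrm{SNR}_n\ \le\ n\Gamma.\tag{8}$$

For large $n$, the lower bound is achieved with at most $N+(K-1)(1+LN)$ active slots.

*Proof:* We begin with the upper bound. The noise part of each input is uncorrelated with $\theta$, so (2) gives $\mathbf Q=\bar{\mathbf X}\bar{\mathbf X}^H/n\in\mathcal Q$. By Lemma 1, for every $\phi\in\mathcal F$,

$$\hat\theta=\langle\mathbf C,\mathbf H(\phi)\bar{\mathbf X}\theta+\mathbf Z\rangle,\qquad\langle\mathbf C,\mathbf H(\phi)\bar{\mathbf X}\rangle=1,$$

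for some matrix $\mathbf C$. The SNR is $1/\|\mathbf C\|^2$, which is at most $n\,g(\phi,\mathbf Q)$ by the Cauchy–Schwarz inequality. It is therefore at most $nG(\mathbf Q)\le n\Gamma$.

For the lower bound, take any $\mathbf Q\in\mathcal Q$ with $G(\mathbf Q)>0$. Factor it as $\mathbf B\mathbf B^H$, where $\mathbf B$ has $r\le N$ columns. Let $n'=n-c_1n^{2/3}$, with $c_1$ chosen below. The scheme has three phases.

1) *Coarse distribution.* Pass $\theta$ with gain $n^{1/3}$ along a spanning tree directed away from $s$. Node $j$ obtains $\theta_j=\theta+\epsilon_j$, where $\epsilon_s=0$ and $\mathrm E|\epsilon_j|^2\le Kn^{-2/3}$. The energy used is $O(n^{2/3})$.

2) *Joint transmission.* During $r$ slots, all nodes transmit together, and node $i$ sends $\sqrt{n'}\,\theta_i\mathbf B_i$. Node $j$ subtracts $\sqrt{n'}\,\theta_j[\mathbf H\mathbf B]_j$ from what it receives. The residuals of all nodes form the matrix
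$$\mathbf R=\sqrt{n'}\,\mathbf H(\epsilon)\mathbf B+\mathbf Z,$$
where $\mathbf Z$ is the noise of this phase. The symbol has cancelled, and $\mathrm E\|\mathbf R\|^2=O(n^{1/3})$.

3) *Residual forwarding.* Pass each entry of $\mathbf R$ along a path to $d$ with gain $n^{1/6}$. The energy used is $O(n^{2/3})$. The destination obtains $\mathbf R+\mathbf Z'$, where $\mathbf Z'$ is independent of $\mathbf Z$ and has independent entries of variance at most $Kn^{-1/3}$.

The expected energy of antenna $a$ is at most $n'[\mathbf Q]_{aa}(1+Kn^{-2/3})+O(n^{2/3})$, where the implied constant does not depend on $c_1$. Thus (2) holds for a large enough $c_1$.

The destination uses $\mathbf V$ from Lemma 2. By (7), $\langle\mathbf V,\mathbf H(\epsilon)\mathbf B\rangle=-\epsilon_d$, so

$$\hat\theta\triangleq\theta_d+\frac{\langle\mathbf V,\mathbf R+\mathbf Z'\rangle}{\sqrt{n'}}=\theta+\frac{\langle\mathbf V,\mathbf Z+\mathbf Z'\rangle}{\sqrt{n'}}.$$

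All errors of the first phase have disappeared. The SNR is at least

$$\frac{n'G(\mathbf Q)}{1+Kn^{-1/3}}=nG(\mathbf Q)-O(n^{2/3}).$$

Choosing $\mathbf Q$ optimal in (3) proves (8) for large $n$, and increasing $c$ covers the remaining $n$. The three phases take at most $K-1$, $N$, and $(K-1)LN$ slots. ∎

The upper bound uses only the energies $nP_a$, and the scheme uses a bounded number of slots. Large $n$ can therefore be read either as a long block at fixed power or as high power over a fixed block. In the power minimization form of [1], an SNR target $\gamma_o$ requires the budgets $P_a$ to be scaled by $\gamma_o/\Gamma+O(\gamma_o^{2/3})$ as $\gamma_o\to\infty$.

### C. The Semi-Closed Form Solution for Layered Networks

A network is *layered* if its nodes are partitioned into layers, beginning with $\{s\}$ and ending with $\{d\}$, and every link goes from one layer to the next. Let $\mathbf B$, with $r$ columns, factor an optimal $\mathbf Q$, and take $\mathbf V$ from Lemma 2. Define

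$$\mathbf a_j=\mathrm{vec}([\mathbf H\mathbf B]_j),\quad\mathbf b_j=\mathrm{vec}(\mathbf B_j),\quad\mathbf c_j=\mathrm{vec}([\mathbf H^H\mathbf V]_j),\quad\mathbf v_j=\mathrm{vec}(\mathbf V_j).$$

*Proposition 2:* Suppose that the network is layered and that $\mathbf a_j\ne\mathbf 0$ and $\mathbf c_j\ne\mathbf 0$ at every relay. Let the layers transmit in turn, for $r$ slots each. An SNR of $n\Gamma-O(1)$ is achieved when relay $j$ multiplies its vectorized received block by

$$\mathbf W_j=\frac{\mathbf b_j\mathbf a_j^H}{\|\mathbf a_j\|^2}+\frac{\mathbf c_j\mathbf v_j^H}{\|\mathbf c_j\|^2}\left(\mathbf I-\frac{\mathbf a_j\mathbf a_j^H}{\|\mathbf a_j\|^2}\right).\tag{9}$$

*Proof:* See Appendix B.

The first term of (9) is a matched filter followed by a beamformer. The second term carries no signal. It forwards noise in order to cancel noise that reaches the destination by other routes. If $r=1$, this is conventional AF with one slot per hop, and it is then asymptotically optimal among all linear schemes.

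### D. Multiple Sessions and Half-Duplex Nodes

Suppose that there are several independent symbols. Symbol $k$ originates at $s_k$ and is wanted by each node in a set $\mathcal D_k$ that does not contain $s_k$. The nodes may mix the symbols linearly. Let $G_{k,d}$ be the function $G$ for the pair $(s_k,d)$, and count interference as part of the estimation error.

*Corollary 1:* In a strongly connected network, SNRs of at least $n\gamma_{k,d}-o(n)$, with $\gamma_{k,d}>0$, are simultaneously achievable by linear processing if and only if there are $\mathbf Q_k\succcurlyeq0$ such that

$$\sum_k\mathbf Q_k\in\mathcal Q,\qquad\gamma_{k,d}\le G_{k,d}(\mathbf Q_k)\quad\text{for all }k\text{ and }d\in\mathcal D_k.$$

*Proof:* Let $\bar{\mathbf X}_k$ be the noiseless response to symbol $k$, and put $\mathbf Q_k=\bar{\mathbf X}_k\bar{\mathbf X}_k^H/n$. Independence gives $\sum_k\mathbf Q_k\in\mathcal Q$. Setting the other symbols to zero cannot increase the error variance, so the SNR is at most $nG_{k,d}(\mathbf Q_k)$ as in Theorem 1. Necessity follows by taking a convergent subsequence, since $G_{k,d}$ is upper semicontinuous. For sufficiency, run the three phases once per symbol, and repeat the last phase for each destination. ∎

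*Remark:* Theorem 1 also covers half-duplex nodes whose schedule is chosen in advance. For a set $T$ of transmitting nodes, let $g^T$ be defined from the blocks $\mathbf H_{ji}$ with $i\in T$ and $j\notin T$. Then $\Gamma$ is replaced by the maximum of $\min_{\phi\in\mathcal F}\sum_Tg^T(\phi,\mathbf Q_T)$ over $\mathbf Q_T\succcurlyeq0$ with $\sum_T\mathbf Q_T\in\mathcal Q$. Indeed, the proof of Lemma 1 allows the channel to vary with $t$. The second phase is run once for each $T$, and Lemma 2 is applied to the concatenated blocks.

## IV. Error Exponent under Unrestricted Processing

Lemma 1 scales the observations of each node, which is useful only when the nodes are linear. A nonlinear node can instead be made to see what it would have seen under another message. This leads to binary potentials.

### A. Duality with Binary Potentials

A *configuration* is a tuple $(U,\phi,\psi,\lambda)$ with the following properties:

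- The set $U\subseteq\mathcal V$ contains $s$, and no link enters it from its complement $U^c$.
- The potentials $\phi,\psi\in\{0,1\}^{\mathcal V}$ vanish on $U^c$ and satisfy $\phi_s=1$, $\psi_s=0$, and $\phi_d=\psi_d$.
- The weight $\lambda$ lies in $[0,1]$.

Each configuration defines two direct channels,

$$\mathbf H^{(1)}=\begin{bmatrix}[\mathbf H(\phi)]_U\\ \lambda[\mathbf H(\phi-\psi)]_{U^c}\end{bmatrix},\qquad\mathbf H^{(0)}=\begin{bmatrix}[\mathbf H(\psi)]_U\\ (\lambda-1)[\mathbf H(\phi-\psi)]_{U^c}\end{bmatrix}.$$

Set

$$e(\mathbf Q)=4\min_{(U,\phi,\psi,\lambda)}\ \max_{w\in\{0,1\}}\mathrm{tr}\big(\mathbf H^{(w)}\mathbf Q\mathbf H^{(w)H}\big).\tag{10}$$

This function is continuous and homogeneous of degree one. Finally, let

$$F(\mathbf\Lambda)=\max_{\mathbf Q\succcurlyeq0,\ \mathrm{tr}(\mathbf\Lambda\mathbf Q)\le1}e(\mathbf Q),\qquad E^*=\inf_{\mathbf\Lambda\in\mathcal L}F(\mathbf\Lambda).\tag{11}$$

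*Theorem 2:* For every network of Section II, with common randomness and the expected energy constraints (2), the one-bit exponent exists and equals $E_2=E^*$.

*Theorem 3:* Suppose that there is also a path from $d$ to $s$. Under (2), with or without common randomness, the exponent exists for every fixed $M\ge2$ and equals

$$E_M=\frac{2M}{M-1}\,\Gamma_{\rm cut}.\tag{12}$$

For two single-antenna nodes and $M=2$, the value (12) is the exponent achieved in [11]. By Lemma 1 and Theorem 1, linear processing of $\theta=\pm1$ has optimal exponent $\Gamma$. Under the assumption of Theorem 3, it therefore loses a factor of at least four.

The following lemma converts the weighted constraint in (11) back to per-antenna constraints.

*Lemma 3:* If $0<E<E^*$, there are finitely many $\mathbf Q_k\succcurlyeq0$ and probabilities $\pi_k$ such that $e(\mathbf Q_k)\ge E$ for all $k$, and $\sum_k\pi_k[\mathbf Q_k]_{aa}<P_a$ for all $a$. If $e$ is concave, then $E^*=\max_{\mathbf Q\in\mathcal Q}e(\mathbf Q)$. If $d$ has a path to $s$, then $e=4G_{\rm cut}$ and $E^*=4\Gamma_{\rm cut}$.

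*Proof:* See Appendix C.

### B. Converse

Let $\mu=M/(2(M-1))$. We prove, for every network and every $M$, that

$$\limsup_{n\to\infty}-\tfrac1n\ln p_n\le\mu E^*.\tag{13}$$

With Lemma 3, this gives the upper bounds in both theorems.

*Step 1: Two runs.* Fix $\mathbf\Lambda\in\mathcal L$ and a code. Run the code once for each message, with the same $\omega$ and independent noises. Any $M$ vectors satisfy $\sum_{m\ne m'}\|\mathbf p_m-\mathbf p_{m'}\|^2\le2M\sum_m\|\mathbf p_m\|^2$. Apply this to the input matrices multiplied by $\mathbf\Lambda^{1/2}$, and use (2). We obtain two distinct messages $m_1,m_0$ whose inputs $\mathbf X^1,\mathbf X^0$ satisfy

$$\mathrm E\,\mathrm{tr}(\mathbf\Lambda\hat{\mathbf Q})\le\mu,\qquad\text{where }\ \mathbf\Delta=\mathbf X^1-\mathbf X^0,\quad\hat{\mathbf Q}=\frac{\mathbf\Delta\mathbf\Delta^H}{4n}.\tag{14}$$

Denote the observations of these two runs by $\mathbf Y^1,\mathbf Y^0$ and their noises by $\mathbf Z^1,\mathbf Z^0$.

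*Step 2: Two spliced runs.* Fix a configuration and a third independent noise $\mathbf Z^\star$. For $j\notin U$, define recursively

$$\mathbf y_j^\star[t]=\sum_{i\notin U}\mathbf H_{ji}\mathbf x_i^\star[t]+\sum_{i\in U}\mathbf H_{ji}\big((1-\lambda)\mathbf x_i^{\phi_i}[t]+\lambda\mathbf x_i^{\psi_i}[t]\big)+\mathbf z_j^\star[t].$$

Here $\mathbf x_i^\star[t]$ is the output of the encoder of node $i$, given $\omega$ and the past of $\mathbf y_i^\star$.

In spliced run $1$, the message is $m_1$ and each node $j\in U$ observes $\mathbf Y_j^{\phi_j}$. In spliced run $0$, the message is $m_0$ and each node $j\in U$ observes $\mathbf Y_j^{\psi_j}$. In both, each node $j\notin U$ observes $\mathbf Y_j^\star$. Since $\phi_d=\psi_d$, the destination has the same observations in both spliced runs, and it makes the same decision.

The encoder of $j\in U$ outputs $\mathbf X_j^{\phi_j}$ in spliced run $1$ and $\mathbf X_j^{\psi_j}$ in spliced run $0$. This includes the source, because $\phi_s=1$ and $\psi_s=0$. Let $\tilde{\mathbf X}^w$ and $\tilde{\mathbf Y}^w$ be the inputs and observations of spliced run $w$. We claim that

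$$\tilde{\mathbf Y}^w=\mathbf H\tilde{\mathbf X}^w-\mathbf H^{(w)}\mathbf\Delta+\tilde{\mathbf Z}^w,\tag{15}$$

where each node's rows of $\tilde{\mathbf Z}^w$ are the noise in the observations assigned to it.

To verify this for $w=1$, first take $j\in U$. All links into $j$ start in $U$, and

$$\sum_i\mathbf H_{ji}\big(\mathbf X_i^{\phi_j}-\mathbf X_i^{\phi_i}\big)=-[\mathbf H(\phi)\mathbf\Delta]_j.$$

For $j\notin U$, the corresponding difference is

$$\lambda\sum_{i\in U}\mathbf H_{ji}\big(\mathbf X_i^{\psi_i}-\mathbf X_i^{\phi_i}\big)=-\lambda[\mathbf H(\phi-\psi)\mathbf\Delta]_j.$$

The case $w=0$ follows by exchanging $\phi$ with $\psi$ and $\lambda$ with $1-\lambda$.

*Step 3: Choice of configuration.* Fix $\eta>0$. By (14) and Markov's inequality, $\mathrm{tr}(\mathbf\Lambda\hat{\mathbf Q})\le(1+\eta)\mu$ with probability at least $\eta/(1+\eta)$. On this event, $e(\hat{\mathbf Q})\le(1+\eta)\mu F(\mathbf\Lambda)$, and $\hat{\mathbf Q}$ lies in a compact set that does not depend on $n$. On that set, restricting $\lambda$ to a fixed finite grid increases (10) by at most $\eta$.

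Only finitely many configurations remain, and $\hat{\mathbf Q}$ does not depend on the configuration. Hence one deterministic configuration satisfies

$$\max_w\|\mathbf H^{(w)}\mathbf\Delta\|^2\le n\rho,\qquad\rho\triangleq(1+\eta)\mu F(\mathbf\Lambda)+\eta,\tag{16}$$

with probability at least $2q$, where $q>0$ does not depend on $n$ or the code. The common decision differs from $m_0$ or from $m_1$. Thus, for one fixed $w$, the event that (16) holds and the decision is not $m_w$ has probability at least $q$.

*Step 4: Change of measure.* Let $\mathcal G_t$ be generated by $\omega$ and the three noises up to slot $t$. Column $t$ of $-\mathbf H^{(w)}\mathbf\Delta$, denoted $\mathbf u[t]$, is $\mathcal G_{t-1}$-measurable. The vector $\tilde{\mathbf z}^w[t]$ is $\mathcal{CN}(\mathbf 0,\mathbf I)$ and independent of $\mathcal G_{t-1}$. Put

$$S=2\,\mathrm{Re}\sum_t\mathbf u[t]^H\tilde{\mathbf z}^w[t],$$

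and reweight the probability measure by

$$\prod_t\exp\big(\|\tilde{\mathbf z}^w[t]\|^2-\|\tilde{\mathbf z}^w[t]+\mathbf u[t]\|^2\big)=\exp\big(-\|\mathbf H^{(w)}\mathbf\Delta\|^2-S\big).$$

Factor $t$ has conditional mean one given $\mathcal G_{t-1}$. Under the new measure, $\tilde{\mathbf z}^w[t]+\mathbf u[t]$ is $\mathcal{CN}(\mathbf 0,\mathbf I)$ given $\mathcal G_{t-1}$. By (15), spliced run $w$ then has the law of a true run with message $m_w$.

Under the original measure, $S$ is a sum of martingale differences. By (14), $\mathrm ES^2=2\,\mathrm E\|\mathbf H^{(w)}\mathbf\Delta\|^2=O(n)$, with a constant that depends only on $\mathbf H$ and $\mathbf\Lambda$. Chebyshev's inequality gives $\Pr(S>n^{2/3})=O(n^{-1/3})$. Therefore

$$\Pr(\text{error}\mid m_w)\ge\big(q-O(n^{-1/3})\big)\exp\big(-n\rho-n^{2/3}\big).$$

The average error probability is at least $1/M$ times this quantity. Letting $n\to\infty$, then $\eta\to0$, and taking the infimum over $\mathbf\Lambda$ proves (13). ∎

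### C. Achievability

Divide all signals by $\sqrt n$, so that the energy budgets become $P_a$. We construct a protocol with a fixed number of slots and finite input alphabets, both independent of $n$. Let $\xi$ collect the scaled noise in these slots. Its dimension is fixed, so

$$\Pr(\|\xi\|^2\ge E)=\exp(-nE+o(n))\qquad\text{for every }E>0.\tag{17}$$

To achieve the exponent $E$, it suffices to decode correctly whenever $\|\xi\|^2<E$.

Fix $\mathbf Q=\mathbf B\mathbf B^H$, a target $E>0$, and small numbers $\kappa,\delta>0$. Let $\sigma_1,\dots,\sigma_M$ be real unit row vectors with pairwise inner products $-1/(M-1)$. The protocol parallels the scheme of Theorem 1.

1) *Coarse distribution.* Pass the message along the spanning tree with gain $\kappa$, rounding to the nearest element of $\{1,\dots,M\}$ at each node. Node $j$ obtains a label $\ell_j$, and $\ell_s$ is the true message.

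2) *Joint transmission.* Node $i$ sends $\mathbf B_i\otimes\sigma_{\ell_i}$. Let $\mathbf Y_j$ be the block that node $j$ receives, and $\xi_j$ its noise. Node $j$ computes
$$\mathbf R_j=\mathbf Y_j-[\mathbf H\mathbf B]_j\otimes\sigma_{\ell_j}=\sum_i\mathbf H_{ji}\mathbf B_i\otimes(\sigma_{\ell_i}-\sigma_{\ell_j})+\xi_j.\tag{18}$$
It becomes *alerted* if $\|\mathbf R_j\|>\delta$.

3) *Reporting.* The values that $\mathbf Y_j$ can take when $\|\xi\|^2<E$ form a bounded set. Partition it into finitely many cells of diameter at most $\delta$, and add one cell for all other values. The *record* of node $j$ consists of $j$, $\ell_j$, and the cell of $\mathbf Y_j$. In each of $2K$ rounds, every link passes one integer with gain $2\sqrt E$, and the receiver rounds to the nearest admissible integer. A node that is not alerted passes $0$. An alerted node passes a positive integer that encodes all the records it holds, including its own. A node that decodes a positive integer becomes alerted and stores those records.

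If $\|\xi\|<\min\{\delta,\kappa/2,\sqrt E\}$, all labels are correct and the third phase is silent. Otherwise, the energy is bounded by a constant, and this case has probability $o(1)$. The expected energy of antenna $a$ is thus at most

$$[\mathbf Q]_{aa}+O(\kappa^2)+o(1).\tag{19}$$

If $\|\xi\|^2<E$, the third phase has no rounding errors. After $K$ rounds, the set $A$ of alerted nodes has stopped growing, and no link leaves it. After $2K$ rounds, the destination holds the records of all nodes in $A$. We call these records, together with $\ell_d$, the *summary*.

*Completion of the proof of Theorem 2:* Let $M=2$, $\sigma_1=1$, $\sigma_2=-1$, and $E<e(\mathbf Q)$. We show that, for small $\delta$, the summary determines the message whenever $\|\xi\|^2<E$.

Suppose that messages $1$ and $2$ give the same summary under noises $\xi$ and $\xi'$, both of squared norm below $E$. The set $A$ is the same in both runs. It does not contain $s$, because the record of $s$ reveals the message. Let $U=A^c$. Let $\phi$ and $\psi$ indicate the nodes of $U$ that have label $1$ in the first and second run, respectively. The summary contains $\ell_d$, so $\phi_d=\psi_d$.

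No node of $U$ is alerted, so (18) gives

$$\|\xi_U\|\ge2\|[\mathbf H(\phi)\mathbf B]_U\|-\sqrt K\delta,\qquad\|\xi'_U\|\ge2\|[\mathbf H(\psi)\mathbf B]_U\|-\sqrt K\delta.$$

The nodes of $A$ have the same labels in both runs. Hence, for $j\in A$,

$$\mathbf Y_j-\mathbf Y'_j=2[\mathbf H(\phi-\psi)\mathbf B]_j+\xi_j-\xi_j'.$$

They also report the same cells, so the left side has norm at most $\delta$. It follows that

$$\|\xi_A\|+\|\xi'_A\|\ge2\|[\mathbf H(\phi-\psi)\mathbf B]_A\|-\sqrt K\delta.$$

Choose $\lambda\in[0,1]$ with $\|\xi_A\|=\lambda(\|\xi_A\|+\|\xi_A'\|)$. Then $(U,\phi,\psi,\lambda)$ is a configuration, and the inequalities above give

$$\|\xi\|\ge2\|\mathbf H^{(1)}\mathbf B\|-2\sqrt K\delta,\qquad\|\xi'\|\ge2\|\mathbf H^{(0)}\mathbf B\|-2\sqrt K\delta.$$

By (10), $\sqrt E>\sqrt{e(\mathbf Q)}-2\sqrt K\delta$, which is false for small $\delta$. The summary therefore determines the message.

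Now let the common randomness select $\mathbf Q_k$ with probability $\pi_k$, as in Lemma 3. By (19), the budgets are met for small $\kappa$ and large $n$. By (17), every exponent below $E^*$ is achievable. ∎

*Completion of the proof of Theorem 3:* The network is now strongly connected. Assume $\|\xi\|^2<E$. If any node is alerted, then so is $s$, and the destination reads the message from its record. Otherwise, the destination outputs $\ell_d$.

Let $\chi_k$ indicate the nodes with label $k$. The signal terms in (18) stack to $\mathbf D=\sum_k\mathbf H(\chi_k)\mathbf B\otimes\sigma_k$. Since $\sum_k\mathbf H(\chi_k)=\mathbf H(\mathbf 1)=\mathbf 0$, expanding the square gives

$$\|\mathbf D\|^2=\frac M{M-1}\sum_kg(\chi_k,\mathbf Q).$$

If $\ell_d\ne\ell_s$, both $\chi_{\ell_s}$ and $\mathbf 1-\chi_{\ell_d}$ are cuts, so $\|\mathbf D\|^2\ge\frac{2M}{M-1}G_{\rm cut}(\mathbf Q)$. The absence of alerts requires $\|\xi\|\ge\|\mathbf D\|-\sqrt K\delta$. Thus no error occurs if $E<\frac{2M}{M-1}G_{\rm cut}(\mathbf Q)$ and $\delta$ is small.

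Take $\mathbf Q$ to be $1-\eta$ times a maximizer for $\Gamma_{\rm cut}$. By (19), the budgets are met for small $\kappa$ and large $n$. Letting $\eta\to0$ proves (12), and no common randomness was used. ∎

## V. Examples

### A. The Dual-Hop System

Consider the topology of [1], with any number of antennas at the three nodes. Let $\gamma_1$ and $\gamma_2$ be the largest received signal powers on the two hops, over covariances that meet the per-antenna budgets. By Proposition 1, $\Gamma$ is the minimum of $\gamma_1|1-\phi|^2+\gamma_2|\phi|^2$ over the relay potential $\phi$.

In (10), the set $U=\{s\}$ gives the received power of the first hop. Adding the relay to $U$, with relay potentials $\phi=1$ and $\psi=0$, gives that of the second hop. Every other choice of $(U,\phi,\psi)$ gives at least four times the smaller of the two. Thus $e$ is concave, and Lemma 3 applies. A return link from $d$ to $s$ with largest received power $\gamma_0>0$ adds $\gamma_0$ to the SNR of every direct system in (3). We obtain the following values.

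| Network | Linear SNR per slot $\Gamma$ | One-bit exponent $E_2$ |
|---|---|---|
| Two hops | $\dfrac{\gamma_1\gamma_2}{\gamma_1+\gamma_2}$ | $\min\{\gamma_1,\gamma_2\}$ |
| With a return link | $\dfrac{\gamma_1\gamma_2}{\gamma_1+\gamma_2}+\gamma_0$ | $4(\min\{\gamma_1,\gamma_2\}+\gamma_0)$ |

### B. Centralized vs. Distributed Relaying

Consider parallel single-antenna relays between a single-antenna source and destination. Let $\alpha_i>0$ and $\beta_i>0$ be the link SNRs of relay $i$ on the two hops. Then

$$\Gamma=\min_{\phi}\ \sum_i\alpha_i|1-\phi_i|^2+\Big(\sum_i\sqrt{\beta_i}\,|\phi_i|\Big)^2.$$

Joining the relays into one node forces all $\phi_i$ to be equal. At large energy, this describes exactly the loss from distributed processing that was simulated in [1]. The objective is convex, and its gradient vanishes at the best common potential if and only if $\alpha_i/\sqrt{\beta_i}$ does not depend on $i$. This is therefore the condition for zero asymptotic loss.

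### C. Separate Links

Suppose that each link $i\to j$ has its own transmit and receive antenna, with SNR $\gamma_{ij}$. Then

$$\Gamma=\min_{\phi\in\mathcal F}\sum_{i\to j}\gamma_{ij}|\phi_i-\phi_j|^2.$$

This is the effective conductance between $s$ and $d$ in the undirected network with conductances $\gamma_{ij}$. The electrical bound is therefore asymptotically tight on every such graph. Reversing links leaves $\Gamma$ unchanged, provided that every node remains reachable from $s$ and able to reach $d$.

## VI. Conclusion

We have shown that, for a single symbol and large expected energy, a Gaussian relay network is governed by direct MIMO channels formed from node potentials. Complex potentials give the optimal linear SNR through one SDP. Binary potentials give the optimal one-bit error exponent with common randomness, and the exponent for any fixed number of messages in a strongly connected network. In each case, the optimal scheme distributes a coarse copy of the data, spends nearly all its energy on comparing the copies, and forwards only the discrepancies. The exponent for $M>2$ without a return path, and the corresponding problems with almost-sure energy constraints or positive rates, are not resolved here.

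## Appendix A: Proof of Proposition 1

The minimum defining $G$ is a least-squares problem, so it is attained. As an infimum of linear functions, $G$ is upper semicontinuous and attains its maximum on the compact set $\mathcal Q$.

Since $\mathbf P$ is diagonal, $g(\phi,\mathbf P)$ is a sum over all links of $|\phi_i-\phi_j|^2$ with positive weights. The graph is connected, so this function is positive and coercive on $\mathcal F$. Hence $\Gamma>0$, and $\max_{\mathbf Q\in\mathcal Q}g(\phi,\mathbf Q)$ attains its minimum over $\mathcal F$.

The function $g$ is continuous, convex in $\phi$ on the convex set $\mathcal F$, and linear in $\mathbf Q$ on the compact convex set $\mathcal Q$. Under these conditions, the minimax theorem [17] allows the minimum and maximum to be exchanged.

For fixed $\phi$, the maximization over $\mathbf Q$ is an SDP with the strictly feasible point $\mathbf P/2$. By strong duality [18], its value is the minimum of $\mathrm{tr}(\mathbf\Lambda\mathbf P)$ over diagonal $\mathbf\Lambda\succcurlyeq\mathbf H(\phi)^H\mathbf H(\phi)$. A Schur complement gives (4).

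Requiring $\mathbf\Lambda\succ0$ does not change the infimum. Write $\mathbf\Lambda=\gamma\mathbf\Lambda'$ with $\mathbf\Lambda'\in\mathcal L$. The objective becomes $\gamma$, and the constraint becomes $\gamma\ge\lambda_{\max}(\mathbf H(\phi)\mathbf\Lambda'^{-1}\mathbf H(\phi)^H)$. This proves (5). ∎

## Appendix B: Proof of Proposition 2

Apply (7) to the indicator of node $j$. The left side equals $\mathbf c_j^H\mathbf b_j-\mathbf v_j^H\mathbf a_j$. Thus $\mathbf c_j^H\mathbf b_j=\mathbf v_j^H\mathbf a_j$ at every relay. No link enters the source, so $\mathbf a_s$ and $\mathbf v_s$ vanish, and $\mathbf c_s^H\mathbf b_s=1$. Substitution in (9) gives

$$\mathbf W_j\mathbf a_j=\mathbf b_j,\qquad\mathbf c_j^H\mathbf W_j=\mathbf v_j^H.\tag{20}$$

Let $\mathbf x_j,\mathbf y_j,\mathbf z_j$ now denote vectorized blocks, and let the source send $\sqrt{n'}\,\theta\mathbf b_s$. By the first identity in (20) and induction over the layers, the signal part of $\mathbf x_j$ is $\sqrt{n'}\,\theta\mathbf b_j$. The covariance of its noise part does not depend on $n'$. Hence (2) holds with $n'=n-O(1)$.

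By (1),

$$\sum_{j\ne s}\mathbf v_j^H\mathbf y_j=\sum_{i\ne d}\mathbf c_i^H\mathbf x_i+\sum_{j\ne s}\mathbf v_j^H\mathbf z_j.$$

The second identity in (20) cancels the relay terms on the two sides. What remains is

$$\mathbf v_d^H\mathbf y_d=\sqrt{n'}\,\theta+\sum_{j\ne s}\mathbf v_j^H\mathbf z_j.$$

The SNR of this statistic is $n'/\|\mathbf V\|^2=n'\Gamma$. ∎

## Appendix C: Proof of Lemma 3

Let $\mathcal C\subset\mathbb R^N$ be the convex hull of the diagonals of all $\mathbf Q\succcurlyeq0$ with $e(\mathbf Q)\ge E$. It is nonempty because $E<E^*$. The first claim says that $\mathcal C$ meets the open convex set $\{p:p_a<P_a\ \forall a\}$.

Suppose it does not. A separating hyperplane gives a diagonal $\mathbf\Lambda_0\succcurlyeq0$ with $\mathrm{tr}(\mathbf\Lambda_0\mathbf P)=1$, such that $\mathrm{tr}(\mathbf\Lambda_0\mathbf Q)\ge1$ whenever $e(\mathbf Q)\ge E$. By homogeneity, $e(\mathbf Q)\le E\,\mathrm{tr}(\mathbf\Lambda_0\mathbf Q)$ for all $\mathbf Q\succcurlyeq0$. For $0<\eta<1$, the matrix $\mathbf\Lambda=(1-\eta)\mathbf\Lambda_0+\eta\mathbf I/\mathrm{tr}(\mathbf P)$ belongs to $\mathcal L$ and has $F(\mathbf\Lambda)\le E/(1-\eta)$. For small $\eta$, this contradicts $E<E^*$.

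Every $\mathbf Q\in\mathcal Q$ is feasible in (11), so $E^*\ge\max_{\mathcal Q}e$. If $e$ is concave, the matrix $\sum_k\pi_k\mathbf Q_k\in\mathcal Q$ has value at least $E$. Letting $E\uparrow E^*$ gives equality.

If $d$ has a path to $s$, every node reaches $s$, so every configuration has $U=\mathcal V$. Since $\phi_d=\psi_d$, one of $\phi$ and $\mathbf 1-\psi$ is a cut. Also, $g(\mathbf 1-\psi,\mathbf Q)=g(\psi,\mathbf Q)$. Hence $e\ge4G_{\rm cut}$. Equality follows by taking $\psi=\mathbf 0$ and $\phi$ a minimum cut. The function $G_{\rm cut}$ is concave, so $E^*=4\Gamma_{\rm cut}$. ∎
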